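# Cuts of Dimension $N^{1/2+\varepsilon}$ for Integer Knapsack Sets Are NP-hard to Find and Can Require Exponentially Many MIR Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kianfar [K. Kianfar, On n-step MIR and partition inequalities for integer knapsack and single-node capacitated flow sets, Discrete Applied Mathematics 160 (2012) 1567–1582] showed that $n$-step mixed integer rounding (MIR) describes the convex hull of the integer knapsack set when the coefficients are divisible, and used it to seek facets when they are not. We show that for arbitrary coefficients no efficient method can guarantee anything close to a facet. Consider a knapsack set with $N$ general integer variables and data encoded in binary. Call a valid inequality a *cut* if it is violated by the vertex of the linear relaxation that uses only the largest coefficient. For every fixed $0<\varepsilon<1/2$, we prove that it is NP-hard to find a cut whose face has dimension at least $N^{1/2+\varepsilon}$. The reduction is deterministic, and it also applies to Gomory's cyclic group polyhedra. With no complexity assumption, we also construct knapsack sets with data of polynomial length in which every such cut takes $2^{N^{\Omega(1)}}$ split cuts to derive. This bound covers $n$-step MIR with any rational parameters. Both results come from a zero-sum problem that contains a copy of a given subset sum instance inside *every* set of $N^{1/2+\varepsilon}$ variables.

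*Key words:* $n$-step mixed integer rounding, integer knapsack set, corner polyhedron, face dimension, NP-hardness, split cut

## 1. Introduction

A rule for generating valid inequalities is usually justified by showing that it yields facets, or at least faces of high dimension. We ask whether an efficient rule can always do so for the integer knapsack set

$$X=\Big\{x\in\mathbb Z_+^N:\ \sum\nolimits_{j=1}^N C_jx_j\ge b\Big\},$$

where the data are positive integers, $C_N$ is the largest coefficient, and $C_N\nmid b$. The point $\bar x=(b/C_N)e_N$ is a fractional vertex of the linear relaxation, and it minimizes $\sum_jx_j$ there. A *cut* is a valid inequality for $X$ that $\bar x$ violates. Its *dimension* is the dimension of the face of $\mathrm{conv}(X)$ that it defines. A cut of dimension $N-1$ always exists.

For divisible coefficients, Pochet and Wolsey [14] described $\mathrm{conv}(X)$ by partition inequalities. Kianfar [11] identified these with the $n$-step MIR inequalities of Kianfar and Fathi [12] and went on to study arbitrary coefficients. Further facet conditions for $X$ appear in [5, 18]. In two neighboring settings, facets are easy to compute for all data. One is the 0–1 knapsack polytope, by Zemel's lifting algorithm [19]. The other is the single-node capacitated flow set

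$$Y=\Big\{(x,y)\in\mathbb Z_+^N\times\mathbb R_+:\ y\le\sum\nolimits_{j=1}^N C_jx_j,\ y\le b\Big\},$$

for which one MIR step suffices [2, 11].

The closest negative results concern a prescribed inequality or lifting problem. Chen, Chen and Dai [5] proved that sequential lifting for $X$ is NP-hard and that it is NP-complete to decide whether an MIR inequality defines a facet. Hartvigsen and Zemel [9] and Chen and Zhu [4] settled the complexity of recognizing valid inequalities and facets in the 0–1 case. Karp and Papadimitriou [10] ruled out tractable complete descriptions for NP-hard problems unless NP = coNP. None of this excludes a generator that is free to choose one convenient facet, or that settles for a large face. The dimensions that solvers attain in practice were measured by Walter [17].

We exclude such generators. For every fixed $0<\varepsilon<1/2$, finding a cut of dimension at least $N^{1/2+\varepsilon}$ is NP-hard (Theorem 11). Moreover, there are sets $X$ in which every such cut needs exponentially many split cuts (Theorem 13), and hence exponentially many MIR steps (Corollary 14). The coefficients in these sets have polynomially many bits and are exponentially large.

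The difficulty is that a generator may ignore most of the variables. A facet for any $d+1$ variables that include $x_N$ extends to an inequality of dimension at least $d$ for $X$. The hard instance must therefore be present in every large set of variables. There are exponentially many such sets, so we cannot give each its own copy.

Section 2 collects the background. Section 3 constructs a zero-sum problem with the required property, Section 4 applies it to $X$ and to group polyhedra, and Section 5 concludes.

## 2. Brief review

### 2.1. Split cuts and $n$-step MIR

A *split cut* for a polyhedron is an inequality valid on both of its parts $\lambda x\le\lambda_0$ and $\lambda x\ge\lambda_0+1$, for some integral $(\lambda,\lambda_0)$. All inequalities in this paper are rational. A *derivation of length $\ell$* adds $\ell$ split cuts one at a time, each for the current polyhedron, so that the desired inequality is valid for the last polyhedron. It is a *refutation* if the last polyhedron is empty. We use the following result, which builds on work of Pudlák [15].

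**Theorem 1** (Dash [6]). *There are $\delta_0>0$ and polytopes $\Pi_t$ in the unit cube, given by integral systems of size polynomial in $t$, such that $\Pi_t$ has no integer point and, for large $t$, every refutation of $\Pi_t$ has length at least $2^{t^{\delta_0}}$.*

An $n$-step MIR inequality [12] has a derivation of length $n$, as we now recall. Given $\alpha_1,\dots,\alpha_n>0$, put $b^{(0)}=b$ and $b^{(t)}=b^{(t-1)}\bmod\alpha_t$. Assume that $b^{(n)}>0$ and $\alpha_{t+1}\lceil b^{(t)}/\alpha_{t+1}\rceil\le\alpha_t$ for $t<n$. The knapsack constraint is first relaxed to $\sum_t\alpha_ty_t+v\ge b$, where the $y_t$ are integral linear forms in $x$ and $y_2,\dots,y_n,v\ge0$. Define

$$\Phi_0=0,\qquad \Phi_t=\lceil b^{(t-1)}/\alpha_t\rceil\Phi_{t-1}+y_t-\lfloor b^{(t-1)}/\alpha_t\rfloor,\qquad v_t=v+\sum\nolimits_{t'>t}\alpha_{t'}y_{t'}.$$

The relaxed constraint is the case $t=1$ of $\alpha_t\Phi_t+v_t\ge b^{(t)}$. From case $t$, splitting on $\Phi_t$ gives $b^{(t)}\Phi_t+v_t\ge b^{(t)}$. A convex combination of these two inequalities gives case $t+1$. The last split cut is the $n$-step MIR inequality.

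### 2.2. $n$-step MIR for $X$ and $Y$

If $C_N\le b$, the 1-step inequality with $\alpha_1=C_N$ defines a facet of $\mathrm{conv}(Y)$ that cuts off $(\bar x,b)$ [11, Theorem 16]. Theorem 10 of [11] asserts the corresponding facet property for $X$. That assertion needs additional hypotheses, as the next example shows.

**Example 1.** Let $X=\{x\in\mathbb Z_+^2:6x_1+20x_2\ge56\}$, $n=1$ and $\alpha_1=20$. The MIR inequality is $6x_1+16x_2\ge48$. Its only tight points in $\mathbb Z_+^2$ are $(0,3)$ and $(8,0)$, and $(8,0)\notin X$. So this cut has dimension 0. □

The proof in [11] applies a facet theorem from [2] for a set with a continuous variable. Some of the tight points behind that theorem use the continuous variable, so they need not belong to $X$. Our results show that no other efficient rule restores the facet property for all data, unless P = NP.

## 3. A zero-sum problem that is hard on every large set of variables

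We start from integers $1\le a_1,\dots,a_h\le R$ and the simplex

$$Q=\{z\in\mathbb R_+^h:\ az=R\}.$$

Deciding whether $Q$ has an integer point is NP-complete [13]. Fix $0<\varepsilon<1/2$ and let $s=\lceil1/\varepsilon\rceil$. Let $q$ be the least power of two with $q\ge h+2$, and let $u$ be the least power of two with $u\ge(5sq)^{4s}$. Put $k=u^s$ and $N=k^2$. Then $N$ is polynomial in $h$, and

$$u^2k=N^{1/2+1/s}\le N^{1/2+\varepsilon}.$$

Partition $J=\{1,\dots,N\}$ into consecutive blocks $J_1,\dots,J_k$ of size $k$. We write $J_{<l}$ and $J_{>l}$ for the unions of the blocks before and after $J_l$.

Here is the plan. We impose $\sum_jx_j=K$ and a group of congruences for each block. They force the first nonzero block to take all of $K$ except a small, fixed remainder. That block assigns one of $h+2$ *roles* to each later variable, and the division of the remainder among the roles must encode an integer point of $Q$. The congruences of all other blocks can be satisfied by small perturbations. Since each block assigns roles differently, every large set of variables contains a block that sees all the roles.

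### 3.1. Preliminary lemmas

We first restate the subset sum problem in a form that tolerates small errors. Let $U=4(R+h)$. Define the $(h+1)\times(h+2)$ matrix $E$, periods $\omega_c$ and targets $t_c$ by

$$(Ep)_c=p_c,\qquad \omega_c=\frac1U,\qquad t_c=\frac1{2U}\qquad(c\le h),$$

$$(Ep)_{h+1}=p_{h+1}+U\sum_{c\le h}a_cp_c,\qquad \omega_{h+1}=2UR,\qquad t_{h+1}=R+\frac12+\frac12\sum_{c\le h}a_c.$$

The entries of $E$ and the targets lie in $[0,UR]$. Adding a row of ones to $E$ gives a unimodular matrix $E^+$ with $\|(E^+)^{-1}\|_\infty\le hUR+2$. For $z\in\mathbb R^h$ we set $z_{h+1}=0$.

**Lemma 2.** (i) *There is an affine map $p:\mathbb R^h\to\mathbb R^{h+2}$ with $\sum_cp_c(z)=1$ and $(Ep(z))_c=t_c+z_c\omega_c$ for all $z$ and $c$. For $z\in Q$, all entries of $p(z)$ are at least $1/(2U)$.*

(ii) *Suppose that $p\ge0$, $\sum_cp_c=1$, and each $(Ep)_c$ is within $\gamma=1/(4hRU)$ of $t_c+\omega_c\mathbb Z$. Then $Q$ has an integer point.*

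*Proof.* (i) Take $p_c=(z_c+\frac12)/U$ for $c\le h$ and $p_{h+1}=\frac12+R-az$, and let $p_{h+2}$ complete the sum to 1. On $Q$ we have $\sum_{c\le h}p_c\le\frac14$ and $p_{h+1}=\frac12$.

(ii) For $c\le h$ there is an integer $z_c$ with $|Up_c-z_c-\frac12|\le1/(4hR)$, and $p_c\ge0$ gives $z_c\ge0$. Since $|(Ep)_{h+1}-t_{h+1}|\le UR=\omega_{h+1}/2$, this difference is within $\gamma$ of 0. Hence $|az-R|\le|p_{h+1}-\frac12|+\frac14+\gamma<1$. □

The next lemma supplies the roles. Its proof uses a small-bias sample space in the style of [1], together with the moment argument from Raz's extractor [16].

**Lemma 3.** *One can compute in polynomial time a map $\chi:\{1,\dots,k\}\times J\to\{1,\dots,h+2\}$ with the following property. If $I\subseteq\{1,\dots,k\}$ and $T\subseteq J$ satisfy $|I|\ge qu$ and $|T|\ge uk$, then for some $l\in I$ the map $\chi(l,\cdot)$ takes all $h+2$ values on $T$.*

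*Proof.* It suffices to use $q$ colors and then map the colors onto the roles. Identify $\{1,\dots,k\}$ with the field $\mathbb F_k$ and $J$ with $\mathbb F_k^2$. Let $\lambda$ be an $\mathbb F_2$-linear map from $\mathbb F_k$ onto a space with $q$ elements. Give $(l,(\alpha,\beta))$ the color $\lambda(\beta/(\alpha+l))$, with $1/0=0$.

Fix distinct $l_1,\dots,l_f$ with $f\le2s$, and fix $\alpha$ outside this list. For uniform $\beta$, the $f$ colors are independent and uniform unless some nonzero linear functional of them vanishes identically. Each of the at most $q^{2s}$ functionals has the form $\mathrm{Tr}(\beta\sum_i\theta_i/(\alpha+l_i))$ with $\theta\ne0$. It vanishes identically for fewer than $f$ values of $\alpha$. So the colors are independent and uniform for all but at most $4sq^{2s}$ values of $\alpha$.

If the lemma fails, there are $u$ elements $l\in I$ that all miss the same color on $T$. For $j\in J$, let $\psi(j)$ be the sum over these $l$ of the indicator of that color at $(l,j)$, minus $u/q$. Then $\psi=-u/q$ on $T$.

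Expand the mean of $\psi^{2s}$ over $J$. At most $s^{2s}u^s$ terms have no index occurring exactly once, and each is at most 1. Every other term is at most $4sq^{2s}/k$. Thus

$$\frac{|T|}{k^2}\Big(\frac uq\Big)^{2s}\le s^{2s}u^s+\frac{4sq^{2s}u^{2s}}k.$$

As $u^s=k$, this gives $|T|<(5sq)^{4s}k\le uk$, a contradiction. □

**Lemma 4.** *For every $S\subseteq J$ with $|S|\ge u^2k$ there is an index $i$ such that*

(i) *$|S\cap(J_i\cup\dots\cup J_l)|\ge(2h+5)(l-i+1)$ for all $i\le l\le k$;*

(ii) *$T=S\cap J_{>i}$ has at least $uk$ elements, and $\chi(i,\cdot)$ takes all its values on $T$.*

*Proof.* Scan the blocks from left to right. If the current index $i$ satisfies (i), keep it and move to $i+1$. Otherwise discard an interval $i,\dots,l$ that violates (i) and move to $l+1$. At most $(2h+5)k\le(2q+1)k$ elements of $S$ are discarded.

Let $I$ consist of the first $qu$ kept indices. At least $(u^2-2q-1-qu)k\ge uk$ elements of $S$ lie after the last block of $I$. Apply Lemma 3 to $I$ and these elements. □

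### 3.2. The congruences

There are $m=k(h+2)\le N$ rows $\rho=(l,c)$, with *level* $1\le l\le k$ and $0\le c\le h+1$. We identify them with $1,\dots,m$ in lexicographic order. Define, in this order,

$$F=((2N)!)^2,\qquad P=FRU,\qquad \Theta=P^{2N}+1,\qquad B=\Theta^{N+2},$$

$$\Delta=N!\,B^{2mN^2},\qquad \Gamma=\Delta^4,\qquad H=\Gamma^{k+2}.$$

Let $A=HA^1+A^0$, where for $\rho=(l,c)$,

$$A^1_{\rho j}=\begin{cases}B^{(2m+2-2\rho)(N+1-j)}&j\in J_{<l},\\0&\text{otherwise,}\end{cases}$$

$$A^0_{\rho j}=\begin{cases}B^{(2m+1-2\rho)(N+1-j)}&j\in J_{<l},\\ 1&c=0,\ j\in J_l,\\ \Theta E_{c,\chi(l,j)}+F/(\rho+j)&c\ge1,\ j\in J_{>l},\\0&\text{otherwise.}\end{cases}$$

For the moduli, put

$$\kappa_l=2U\Gamma^l,\qquad \nu_{(l,0)}=\kappa_{k+1}-\kappa_l,\qquad \nu_{(l,c)}=\omega_c\Theta\kappa_l+c\quad(c\ge1).$$

The integers $\nu_\rho$ are distinct, because $\nu_{(l,c)}\equiv c\pmod\Gamma$ and $\nu_{(l,c)}$ is strictly monotone in $l$. Let $W$ be $FH\kappa_{k+1}$ times the product of all positive differences between two of the $\nu_\rho$ and between two entries of $A$. Set

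$$K=\kappa_{k+1}W,\qquad K_l=\kappa_lW-1,\qquad M_\rho=\nu_\rho W+1,$$

$$\tau_{(l,0)}=0,\qquad \tau_{(l,c)}=t_c\Theta\kappa_lW\quad(c\ge1).$$

All these integers can be computed in polynomial time. The system of interest is

$$\sum\nolimits_jx_j=K,\qquad A_\rho x\equiv\tau_\rho\pmod{M_\rho}\quad(\rho=1,\dots,m).\tag{1}$$

Each $M_\rho$ is coprime to $W$, and hence to $K$. The moduli are pairwise coprime, since a prime dividing two of them would divide $(\nu_\rho-\nu_{\rho'})W$ and therefore $W$. Direct substitution gives

$$M_{(l,0)}=K-K_l>K/2,\qquad M_\rho\le HW,\qquad K_l\ge2\Gamma W,\qquad K_l\le K_{l+1}/\Gamma,\tag{2}$$

and, for $c\ge1$,

$$0\le\frac{M_{(l,c)}}{\Theta K_l}-\omega_c\le\frac1\Theta,\qquad 0\le\frac{\tau_{(l,c)}}{\Theta K_l}-t_c\le\frac1\Theta.\tag{3}$$

**Lemma 5.** *If (1) has a solution in $\mathbb Z_+^N$, then $Q$ has an integer point.*

*Proof.* Let $J_i$ be the first block on which $x$ is nonzero. Row $(i,0)$ says that $\sum_{j\in J_i}x_j$ is a multiple of $M_{(i,0)}$. By (2) it equals $M_{(i,0)}$, so $\sum_{j\in J_{>i}}x_j=K_i$.

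Let $p_cK_i$ be the part of this last sum that comes from variables with $\chi(i,j)=c$. For $\rho=(i,c)$ with $c\ge1$,

$$0\le \frac{A_\rho x}{\Theta K_i}-(Ep)_c\le\frac F\Theta.$$

Write $A_\rho x=\tau_\rho+vM_\rho$. By (3), $|v|\le U(UR+1)\le P^2$. Using (3) again,

$$|(Ep)_c-t_c-v\omega_c|\le(F+1+P^2)/\Theta\le\gamma.$$

Now apply Lemma 2(ii). □

### 3.3. Every large set contains a copy of $Q$

Fix $S$ with $|S|\ge u^2k$, and take $i$ and $T$ from Lemma 4. We use only the variables in $S'=(S\cap J_i)\cup T$, and we restrict all rows to $S'$. The rows $(l,0)$ with $l<i$ vanish on $S'$, so their congruences hold automatically.

We replace the equation in (1) and the congruences of level $i$ by the following equations, which depend on $z\in\mathbb R^h$:

$$\sum_{j\in S\cap J_i}x_j=M_{(i,0)},\qquad\sum_{j\in T}x_j=K_i,\qquad A_{(i,c)}x=\tau_{(i,c)}+z_cM_{(i,c)}\quad(1\le c\le h+1).\tag{4}$$

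The remaining rows are of two kinds. The *early* rows are $(l,c)$ with $l<i$ and $c\ge1$. The *late* rows are all rows of level greater than $i$. For integral $z$, an integer solution of (4) that satisfies the early and late congruences solves (1).

We will use one consequence of Cauchy's determinant formula. Take a row of ones and $f$ distinct rows $(F/(\rho+j))_j$, on any $f+1$ columns. The determinant is

$$\pm F^f\,\frac{\prod_{\rho<\rho'}(\rho-\rho')\prod_{j<j'}(j-j')}{\prod_{\rho,j}(\rho+j)}.\tag{5}$$

This is a nonzero integer with no prime factor above $2N$.

**Lemma 6.** *For every $z\in\mathbb Z^h$, some $x\in\mathbb Z^{S'}$, of arbitrary sign, satisfies (4) and all early and late congruences.*

*Proof.* We first show that the matrix of (4) has full row rank modulo every prime, so that (4) has an integer solution. One column in $J_i$ takes care of the first equation.

- Modulo a prime at most $2N$, we have $\Theta\equiv1$ and $F/(\rho+j)\equiv0$. One column of $T$ for each role then gives the unimodular matrix $E^+$.
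- For a larger prime, take $h+2$ columns of $T$ with the same role. Subtracting multiples of the row of ones removes the terms $\Theta E$, and (5) applies.

Let $\Lambda_0$ be the integer kernel of (4). It remains to show that $\Lambda_0$ maps onto $\prod_\rho\mathbb Z/M_\rho$, where $\rho$ ranges over the early and late rows. The moduli are pairwise coprime, so it is enough to find, for each $\rho$, a vector $y\in\Lambda_0$ with $A_\rho y$ coprime to $M_\rho$.

If $\rho$ is late, take $y=e_j-e_{j'}$ for two elements of $S\cap J_i$. Then $A_\rho y$ is nonzero and divides $W$.

If $\rho$ is early and has level $l$, take $h+3$ columns of $T$ on which both $\chi(i,\cdot)$ and $\chi(l,\cdot)$ are constant. They exist because $|T|\ge(h+2)^2(h+3)$. By Cramer's rule, there is an integer vector $y$ on these columns such that its entries sum to zero, $A_{(i,c)}y=0$ for all $c\ge1$, and $A_\rho y$ is a determinant of the form (5). Every prime factor of this determinant divides $W$. □

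To find a solution near a prescribed point, we need a rank condition. Let $\tilde A$ consist of the rows of (4), the early rows of $A$, and the two rows $A^1_\rho,A^0_\rho$ for each late $\rho$. Its entries do not involve $H$, and all its subdeterminants are at most $\Delta$ in absolute value.

**Lemma 7.** *The matrix $\tilde A$ has full row rank.*

*Proof.* List the $m_1=2(h+2)(k-i)$ rows $A^1_\rho,A^0_\rho$ in increasing order of $\rho$, with $A^1_\rho$ before $A^0_\rho$. Regard their entries as polynomials in $B$. In the $f$th listed row, the entry in column $j$ has degree at most $w_f(N+1-j)$, where $w_1>\dots>w_{m_1}>0$. If $j$ lies in a block before the level of that row, the entry equals $B^{w_f(N+1-j)}$. The other rows of $\tilde A$ do not involve $B$.

Choose the following columns:

- the last element $j_0$ of $S\cap J_i$;
- the set $I_1$ of the first $m_1$ elements of $S'\setminus\{j_0\}$;
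- the set $I_2$ of the last $1+i(h+1)$ elements of $T$.

They are disjoint because $|T|\ge3m$. They form a square submatrix.

In a nonzero term of its determinant, the first row of (4) uses a column in $J_i$. So the columns used by the listed rows, in sorted order, are componentwise at least those of $I_1$. By the rearrangement inequality, the degree bound $\sum_fw_f(N+1-j(f))$ is uniquely maximized by matching the listed rows to $I_1$ in increasing order.

This matching attains the bound. Indeed, for $l>i$ there are $2(h+2)(l-i)$ listed rows of level at most $l$. By Lemma 4(i), at least $(2h+5)(l-i)-1\ge2(h+2)(l-i)$ elements of $S'\setminus\{j_0\}$ lie in $J_{<l}$.

Up to sign, the leading coefficient in $B$ is therefore the minor of the other rows on $\{j_0\}\cup I_2$. Expand it along the first row of (4). What remains is a row of ones together with the rows $\Theta E_{c,\chi(l,j)}+F/(\rho+j)$, for $l\le i$ and $c\ge1$, on the columns $I_2$. This determinant is an integer polynomial in $\Theta$. Its constant term has the form (5), so it is nonzero and at most $N!F^N<\Theta$ in absolute value. Hence $\Theta$ is not a root.

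The full determinant is thus a nonzero integer polynomial in $B$. The absolute values of its coefficients sum to at most $N!(\Theta P)^N<B$, so $B$ is not a root. □

Let $V$ be the real kernel of (4). Let $\Lambda$ be the lattice of integer vectors $y\in V$ with $A_\rho y\equiv0\pmod{M_\rho}$ for all early and late $\rho$.

**Lemma 8.** *Every point of $V$ is within $K_i/\Delta$ of $\Lambda$ in the maximum norm.*

*Proof.* It suffices to span $V$ by vectors of $\Lambda$ of norm at most $K_i/\Delta^2$, since rounding at most $N$ coefficients then gives the result.

By Lemma 7 and Cramer's rule, $\ker\tilde A$ has an integer basis of norm at most $\Delta$. This basis lies in $\Lambda$. Also, for each row of $\tilde A$ there is an integer vector of norm at most $\Delta$ on which that row takes a common value $\eta\ne0$ and all other rows vanish. The space $V$ is spanned by $\ker\tilde A$ and the vectors belonging to rows outside (4).

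Let $y$ be the vector of an early row $\rho=(l,c)$. Then $M_\rho y\in\Lambda$. By (2) and (3), $M_\rho\le\Delta K_l\le\Delta K_i/\Gamma$. So $M_\rho y$ has norm at most $K_i/\Delta^2$.

Let $y^1,y^0$ be the two vectors of a late row $\rho$. On the vectors

$$y^1-Hy^0\qquad\text{and}\qquad\lfloor M_\rho/H\rfloor\,y^1+(M_\rho\bmod H)\,y^0,$$

the row $A_\rho$ takes the values $0$ and $\eta M_\rho$. So both lie in $\Lambda$, and they span the same plane as $y^1,y^0$. By (2) and $H\le W$, their norms are at most $2\Delta W\le K_i/\Delta^2$. □

We can now prove the main result of this section.

**Theorem 9.** *Fix $0<\varepsilon<1/2$. From $a$ and $R$ one can compute in polynomial time coprime integers $K,D\ge2$ and integers $g_1,\dots,g_N$ such that the system*

$$\sum\nolimits_{j=1}^Nx_j=K,\qquad\sum\nolimits_{j=1}^Ng_jx_j\equiv0\pmod D\tag{6}$$

*has the following properties.*

(i) *If (6) has a solution in $\mathbb Z_+^N$, then $Q$ has an integer point.*

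(ii) *For every $S\subseteq J$ with $|S|\ge N^{1/2+\varepsilon}$, there is an affine map $\xi:\mathbb R^h\to\mathbb R^N$ with integer coefficients and with $\xi_j=0$ for $j\notin S$. It satisfies (6) at every $z\in\mathbb Z^h$, and $\xi(z)\ge0$ for every $z\in Q$.*

*Proof.* Let $D=\prod_\rho M_\rho$, which is coprime to $K$. By the Chinese remainder theorem, the congruences in (1) combine into one congruence $\sum_jg'_jx_j\equiv\tau\pmod D$. With $g_j\equiv g_j'-\tau K^{-1}\pmod D$, systems (1) and (6) have the same integer solutions. So (i) is Lemma 5.

For (ii), we first construct a real affine solution $x^*(z)$ of (4). Divide $M_{(i,0)}$ equally among the variables of $S\cap J_i$. For each role $c$, divide $p_c(z)K_i$ equally among the variables of $T$ with $\chi(i,j)=c$, where $p(z)$ is from Lemma 2(i). The first two equations of (4) now hold.

For $z\in Q$, all entries on $S'$ are at least $K_i/(2UN)$. By (3), each remaining equation, divided by $\Theta$, has residual at most

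$$(F+1+R)K_i/\Theta\le PK_i/\Theta.$$

Remove these residuals by changing one fixed variable of each role, keeping the sum over $T$ unchanged. The matrix of this correction differs from $E^+$ by at most $P^2/\Theta$ in norm, and $\|(E^+)^{-1}\|_\infty\le P$. So its inverse has norm at most $2P$. The correction is affine in $z$, and on $Q$ it is at most $2P^2K_i/\Theta$. The resulting map $x^*$ solves (4) for all $z$, and

$$x_j^*(z)\ge K_i/(4UN)\qquad(j\in S',\ z\in Q).\tag{7}$$

For each $z\in\{0,e_1,\dots,e_h\}$, take an integer solution from Lemma 6. It differs from $x^*(z)$ by a vector of $V$. By Lemma 8, adding a vector of $\Lambda$ gives an integer solution $\xi(z)$ of (1) within $K_i/\Delta$ of $x^*(z)$.

Extend $\xi$ affinely. Integer affine combinations preserve (1), so $\xi(z)$ satisfies (6) for every integral $z$. For $z\in Q$ we have $\sum_cz_c\le R$, so

$$\|\xi(z)-x^*(z)\|_\infty\le(2R+1)K_i/\Delta\le K_i/(4UN).$$

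With (7), this gives $\xi(z)\ge0$. □

## 4. Cuts for $X$ and for the group problem

### 4.1. The knapsack set

We turn (6) into the corner relaxation, in the sense of Gomory [7], of a knapsack set with $N+1$ variables. Put

$$L=D(K+1),\qquad D'=L-K,\qquad C_{N+1}=DD'.$$

Then $D'>K$, and $D'$ is coprime to both $D$ and $K+1$. Choose $1\le C_j\le C_{N+1}$ for $j\in J$, and $LC_{N+1}\le b<(L+1)C_{N+1}$, such that

$$C_j\equiv-g_j,\quad b\equiv0\pmod D,\qquad\quad(K+1)C_j\equiv-1,\quad(K+1)b\equiv-K\pmod{D'}.$$

These data define $X$. The coefficient $C_{N+1}$ is the largest, and it does not divide $b$.

Use $x_1,\dots,x_N$ and the slack $\sigma=\sum_{j=1}^{N+1}C_jx_j-b$ as coordinates. The vertex $\bar x$ becomes the origin. For integral $(x,\sigma)$, the eliminated variable $x_{N+1}$ is an integer exactly when

$$\sum\nolimits_{j\in J}g_jx_j+\sigma\equiv0\pmod D,\qquad\sum\nolimits_{j\in J}x_j+(K+1)\sigma\equiv K\pmod{D'}.\tag{8}$$

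For $(x,\sigma)\ge0$, it is nonnegative whenever $\sum_{j\in J}x_j\le L$. After scaling, every cut has the form

$$\sum\nolimits_{j\in J}\pi_jx_j+\pi_0\sigma\ge1.\tag{9}$$

Define $S(\pi)=\{j\in J:\pi_j=1/L\}$.

**Lemma 10.** *Let (9) be a cut for $X$.*

(i) *If $Q$ has no integer point, the cut has dimension at most $|S(\pi)|$.*

(ii) *If $|S(\pi)|\ge N^{1/2+\varepsilon}$, there is an affine map $\hat\xi:\mathbb R^h\to\mathbb R^{N+1}$ with integer coefficients that takes every point of $Q$ to a point of the linear relaxation of $X$ violating the cut. In particular, $Q$ has no integer point.*

*Proof.* (i) The points $(Le_j,0)$ and $(0,D)$ satisfy (8) and belong to $X$. Hence $\pi_j\ge1/L$ for all $j\in J$, and $\pi_0\ge(K+1)/L$.

At any point of $X$, the nonnegative integer $\sum_{j\in J}x_j+(K+1)\sigma$ is congruent to $K$ modulo $D'$. If it equaled $K$, then $\sigma=0$ and $x$ would solve (6), contrary to Theorem 9(i). So it is at least $K+D'=L$.

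It follows that a tight point of (9) has $x_j=0$ for every $j\in J\setminus S(\pi)$. The face therefore lies in a hyperplane of a space of dimension $|S(\pi)|+1$.

(ii) Apply Theorem 9(ii) to $S(\pi)$. Let $\hat\xi(z)$ be the point, in the original variables, that corresponds to $(x,\sigma)=(\xi(z),0)$. By (8) it is integral for integral $z$, so the map has integer coefficients. For $z\in Q$ we have $\xi(z)\ge0$ and $\sum_j\xi_j(z)=K\le L$. So $\hat\xi(z)$ lies in the linear relaxation. The left side of (9) at this point is $K/L<1$. □

### 4.2. High-dimensional cuts are NP-hard to find

In the following statements, $N$ again denotes the total number of variables.

**Theorem 11.** *Fix $0<\varepsilon<1/2$.*

(i) *Unless P = NP, no polynomial-time algorithm returns a cut of dimension at least $N^{1/2+\varepsilon}$ for every $X$ with $C_N\nmid b$ and $N$ sufficiently large.*

(ii) *Suppose that a polynomial-time verifier accepts only valid inequalities. Suppose also that every such $X$ has a cut of dimension at least $N^{1/2+\varepsilon}$ that the verifier accepts, with the cut and its certificate of polynomial size. Then NP = coNP.*

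*Proof.* Construct $X$ from $Q$ as in Section 4.1, repeating items if necessary to make it large. Given a cut of the stated dimension, write it in the form (9) and compute $S(\pi)$. By Lemma 10, $|S(\pi)|\ge|J|^{1/2+\varepsilon}$ holds if and only if $Q$ has no integer point. (We may take $\varepsilon$ to be the rational number $1/s$, which only lowers the threshold.)

An algorithm as in (i) therefore decides an NP-complete problem. Under the hypothesis of (ii), a certified cut with large $S(\pi)$ is a short proof that $Q$ has no integer point, and such a proof always exists when $Q$ has none. □

Part (ii) applies to any family of cuts with efficiently checkable validity conditions, even if its parameters are chosen with unlimited computing power.

The $n$-step MIR functions were introduced for the group problem, to which the same argument applies.

**Corollary 12.** *Fix $0<\varepsilon<1/2$. Given a nonempty set $\{x\in\mathbb Z_+^N:\sum_jC_jx_j\equiv b\pmod M\}$ with $M\nmid b$ and $N$ sufficiently large, it is NP-hard to find a valid inequality with positive right-hand side, written as $\pi x\ge\pi_0$, whose face has dimension at least $N^{1/2+\varepsilon}$.*

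*Proof.* System (8) is a single congruence modulo $DD'$. The proofs of Lemma 10 and Theorem 11(i) apply to its nonnegative integer solutions without change. □

### 4.3. High-dimensional cuts can require exponentially many steps

Theorem 9 transfers the whole simplex $Q$, and not only its integer points. This yields a lower bound that needs no complexity assumption.

**Theorem 13.** *For every $0<\varepsilon<1/2$ there are $\delta>0$ and sets $X$, with $N$ arbitrarily large and data of length polynomial in $N$, with the following property. Every derivation, from the linear relaxation, of a cut of dimension at least $N^{1/2+\varepsilon}$ has length at least $2^{N^\delta}$.*

*Proof.* Take $\Pi_t$ from Theorem 1. We first aggregate its constraints into one equation, as in [3].

Let $\zeta(y)\in\mathbb R^h$ list $y$, the slacks of the other constraints of $\Pi_t$, and one more entry that makes the total equal to an integer $c_0\ge2$. Take $c_0$ large enough that $\zeta\ge0$ on $\Pi_t$. By repeating constraints we may assume $h\ge t$. The image of $\zeta$ is defined by integral equations, one of which is $\sum_cz_c=c_0$. They have no solution in $\mathbb Z_+^h$.

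Add these equations with multipliers $1,\beta,\beta^2,\dots$, giving the highest power to $\sum_cz_c=c_0$. For a large enough integer $\beta$ of polynomial length, the result is an equation $az=R$ with $1\le a_c\le R$. Any solution in $\mathbb Z_+^h$ has $\sum_cz_c\le2c_0+1$. Its residuals in the original equations are then smaller than $\beta$ in absolute value, so they all vanish. Thus $Q$ has no integer point, and $\zeta(\Pi_t)\subseteq Q$.

Construct $X$ from this $Q$, and consider a cut of the stated dimension. By both parts of Lemma 10, the integral affine map $\hat\xi\circ\zeta$ takes $\Pi_t$ into the linear relaxation of $X$, and its image violates the cut everywhere.

Substitute this map into a derivation of the cut. Each split becomes a split in the space of $\Pi_t$, or a trivial disjunction. So each split cut becomes a split cut or an already valid inequality. The last polyhedron satisfies the substituted cut, which no point of $\Pi_t$ satisfies, and it is therefore empty.

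We have obtained a refutation of $\Pi_t$ that is no longer than the derivation. Since $t\le N\le t^{O(1)}$, Theorem 1 gives the bound. □

**Corollary 14.** *For the sets in Theorem 13, no $n$-step MIR inequality with $n<2^{N^\delta}$ and rational parameters is a cut of dimension at least $N^{1/2+\varepsilon}$. The same holds for any inequality obtained by repeated $n$-step MIR and nonnegative combination, if the total number of steps is less than $2^{N^\delta}$.*

*Proof.* Combine Theorem 13 with the derivation in Section 2.1. □

**Remark 1.** Any fixed dimension $d<N$ can be attained in polynomial time. Keep $d+1$ variables, including $x_N$, and compute their integer hull [8]. Choose a facet violated by $\bar x$, and give every other variable a coefficient equal to the right-hand side. The result is a cut of dimension at least $d$.

## 5. Conclusion

With divisible coefficients, $n$-step MIR describes the convex hull of the integer knapsack set. With a continuous variable, a single MIR step gives a facet for arbitrary coefficients. Without either feature, cutting off a given vertex by a face of dimension $N^{1/2+\varepsilon}$ is NP-hard, and it can require exponentially many rounding steps. Unless P = NP, efficient facet-generating rules for this purpose must therefore restrict the data.

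Two questions remain open here. For $X$, our bounds concern inequalities that cut off the specified vertex, and we have not proved them for arbitrary valid inequalities. We also do not know whether NP-hardness persists below the exponent $1/2$. In our construction that exponent arises because a set of variables may consist of one whole block or of one variable from each block.
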